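# Sharp Recovery Thresholds for Differential Functional Graphs with Non-Vanishing Truncation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how weak the edges of a functional differential graph can be while the graph remains recoverable. The guarantee of Zhao, Wang and Kolar requires the edge strength to exceed twice a truncation bias $\nu(M)$, and they leave open how this bias is related to the eigenvalues of the curves. We show that the speed at which $\nu(M)$ converges is irrelevant, and that its limit $\bar\nu$ need not be zero. For every summable eigenvalue sequence and a fixed number of changed edges, we determine the minimax threshold up to constants. If $\bar\nu=0$, it is $\sqrt{\log p/n}$. If $\bar\nu>0$, it still tends to zero, but no eigenvalue decay gives the parametric rate. For eigenvalues $k^{-\beta}$, the additional term is $\bar\nu^{1/(2\beta+1)}(\sqrt{\log p}/n)^{\beta/(2\beta+1)}$. The upper bound needs no eigengaps, no quantitative lower bound on eigenvalues, and no sparsity of the individual graphs.

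## 1 Introduction

A functional graphical model places a random curve at each of $p$ nodes and joins two nodes when their curves are dependent given the others [4]. With two populations, one often wants only the pairs whose dependence has changed. Zhao, Wang and Kolar [1] define this *differential graph* through the difference $C^\Delta_{jl}$ of the conditional cross-covariances. Their method, FuDGE, keeps $M$ principal component scores per curve and estimates the difference $\Delta^M$ of the two score precision matrices.

Their theory compares the weakest edge, $\tau=\min\|C^\Delta_{jl}\|_{\rm HS}$, with a bias $\nu(M)$ that measures the gap between the norms of $C^\Delta_{jl}$ and $\Delta^M_{jl}$. It assumes $\nu(M)\to0$ and requires $\tau>2\nu(M)$. For eigenvalues of order $k^{-\beta}$, its sampling error contains a factor $M^{1+\beta}$. The authors expect $\nu$ to be governed by the eigenvalue decay and leave the connection open.

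We determine how far this guarantee can be improved. Let $\lambda_k$ bound the $k$th eigenvalue of every curve, and suppose only that $\liminf_M\nu(M)\le\bar\nu$. Define

$$
\psi_n(u)=\sqrt{\frac un}+\max_{k\ge m\ge1}\ \min\left\{\bar\nu\sqrt{\lambda_k\lambda_m},\ \frac{\{k(m+u)\}^{1/4}}{\sqrt n}\right\}.\tag{1.1}
$$

For a fixed number of changed edges, we prove that exact recovery from $n$ observations per population is possible if and only if $\tau$ exceeds $\psi_n(\log p)$, up to constants. No regularity of $(\lambda_k)$ is needed. Thus edges far weaker than the bias can be recovered, and faster decay makes the problem easier. For well-conditioned processes, the threshold stays the same when the number of changed edges grows within a stated range.

The second term of (1.1) comes from conditioning. A change along a random high-frequency direction is hard to detect, and would ordinarily contribute little to $\|C^\Delta_{jl}\|_{\rm HS}$. Suppose, however, that this direction and the leading score of the same curve have a common child in a third curve. Conditioning on the child moves the change into the leading entry of $C^\Delta_{jl}$. If the child sits at an unknown, very high frequency, no sample reveals it.

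Our work belongs to the literature on direct estimation of differences, which goes back at least to [3] and extends to vector-valued nodes in [5]. Minimax estimation rates for scalar nodes are given in [6]. The journal version [2] of [1] uses a common basis for both populations and redefines the graph through the limit of $\Delta^M$. It shows by example that a truncation can miss an edge. For one population, [7] avoids truncation under incoherence and an eigenvalue gap for the correlation operator. Li, Yan and Zhang [8] obtain minimax rates for estimating smooth Hilbert–Schmidt interaction operators under a known reference measure, together with sufficient conditions for graph recovery. These works do not give a minimax threshold for recovering a functional differential graph.

We borrow several ideas. Lundborg, Shah and Peters [9] hide dependence in an infinite-dimensional conditioning variable to prove that conditional independence is untestable. We use that device to obtain a finite, sharp rate. Random-sign mixtures, quadratic tests and max–min formulas are classical in signal detection [10, 11], and the exponent $\beta/(2\beta+1)$ also occurs in functional linear testing [12]. Misra, Vuffray and Lokhov [13] search over small conditioning sets to avoid condition numbers in scalar graphical models.

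Section 2 describes the model and the estimator. Section 3 states the bounds, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm HS}$ for the operator, Frobenius and Hilbert–Schmidt norms. The symbols $\lesssim$ and $\asymp$ apply to numbers and to positive semidefinite operators. Unless stated otherwise, their constants depend only on $L$ in Assumption 3.1, and on $\kappa$ when Assumption 3.4 is used. For an index rectangle $R$, $H[R]$ is the corresponding submatrix of $H$, padded with zeros if necessary.

## 2 Methodology

### 2.1 Functional differential graphical model

Let $V=\{1,\dots,p\}$ and $\mathbb H=L^2[0,1]$. We fully observe $n$ independent copies of each of two independent, centered Gaussian elements $X,Y$ of $\mathbb H^p$. Their covariance operators are $\Sigma^X$ and $\Sigma^Y$. Notation introduced for $X$ applies to $Y$ as well.

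For $A\subseteq V$, let $C^X_A$ be the covariance operator of $X_A$ given $X_{V\setminus A}$. Let $C^X_{jl}$ be the $(j,l)$ block of $C^X_{\{j,l\}}$, allowing $j=l$. As in [1], set

$$
C^\Delta_{jl}=C^X_{jl}-C^Y_{jl},\qquad E_\Delta=\{\{j,l\}:j\ne l,\ C^\Delta_{jl}\ne0\}.
$$

Write $A_\Delta$ for the set of endpoints of the edges in $E_\Delta$.

Take an orthonormal basis of $\mathbb H$ at each node. Following [2], it is the same for both populations. It need not be known. Let $\Sigma^{X,M}$ be the covariance of the first $M$ scores of all nodes, and define

$$
\Delta^M=(\Sigma^{X,M})^{-1}-(\Sigma^{Y,M})^{-1},\qquad 
\nu(M)=\max_{j,l\in V}\left|\,\|C^\Delta_{jl}\|_{\rm HS}-\|\Delta^M_{jl}\|_F\right|.
$$

### 2.2 Functional principal component analysis

Split each sample into four folds of size $n_0=\lfloor n/4\rfloor$. All sample covariances are uncentered. Let $\hat K_j$ be the sample covariance of $X_{ij}+Y_{ij}$ over the first fold. Given $\mu>0$, retain the eigenfunctions of $\hat K_j$ whose eigenvalues are at least $2\mu$.

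Let $P_j$ map a coefficient vector to the corresponding combination of retained eigenfunctions, and put $\Pi_j=P_jP_j^*$. For $U\subseteq V$, the operators $P_U$ and $\Pi_U$ are the block diagonal versions. Let $S^{X,t}$ be the sample covariance of the retained scores $P_U^*X_{i,U}$ in fold $t$. Its dependence on $U$ is suppressed.

### 2.3 Functional differential graph estimation

The estimator uses a bound $s$ on the number of edges, a constant $\gamma$, and powers of two $u$ and $D\ge u^2$. If a required inverse does not exist, it returns the empty graph.

**Whitening.** For a set $U$ with $|U|\le4s$ and a pair $e=\{j,l\}\subseteq U$, compute

$$
\hat Q=\big([(S^{X,2})^{-1}]_{ee}\big)^{-1}=O\,{\rm diag}(\hat q_1,\hat q_2,\dots)\,O^T,\qquad W=\hat Q^{1/2}O,
$$

where $O$ is orthogonal and $\hat q_1\ge\hat q_2\ge\cdots$. For $t=3,4$, put

$$
\hat H^t=W^T\big[(S^{X,t})^{-1}-(S^{Y,t})^{-1}\big]_{ee}W.\tag{2.1}
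$$

In the *block variant*, we instead take $\hat Q={\rm diag}(S^{X,2}_{jj},S^{X,2}_{ll})$, and we set the $(j,j)$ and $(l,l)$ blocks inside the brackets of (2.1) to zero.

**Testing.** The family $\mathcal R$ consists of the following rectangles.

- The strip $R_0=[1,D/u)\times[1,u)$, to which we assign $h=D/u$ and $w=u$.
- The rectangles $[h,2h)\times[w,2w)$, for powers of two $h\ge w\ge u$ with $hw\le D$.

Each rectangle has level $r=\log_2\{D/(hw)\}$. Define

$$
T_R=\max_{|y|=1}\langle\hat H^3[R]y,\hat H^4[R]y\rangle,\qquad 
\delta_R^2=\frac{(1+r)\sqrt{hw}}n\ \ge\ \frac un .
$$

The local graph $\hat E(U)$ contains $e$ if $T_R>\gamma\delta_R^2$ for some $R\in\mathcal R$.

**Search.** Call a set $A$ with $|A|\le2s$ *closed* if, for every nonempty $B\subseteq V\setminus A$ with $|B|\le2s$, fewer than half of the nodes of $B$ have a neighbor in $\hat E(A\cup B)$. Choose a closed set $\hat A$ of minimum size and return $\hat E_\Delta=\hat E(\hat A)$. If no set is closed, return the empty graph.

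## 3 Theoretical properties

Fix a sequence $\lambda_1\ge\lambda_2\ge\cdots>0$ with $\lambda_1\ge2$ and $\sum_k\lambda_k\le L$. The condition $\lambda_1\ge2$ fixes the units, which matter because $\nu$ compares a covariance with a precision.

**Assumption 3.1.** The $k$th eigenvalue of each $\Sigma^X_{jj}$ and $\Sigma^Y_{jj}$ is at most $\lambda_k$. Each $C^X_{jj}$ and $C^Y_{jj}$ is injective.

Injectivity is a qualitative condition. It says that no nonzero linear functional of one curve is determined by the other curves.

**Assumption 3.2.** For some choice of the bases, $\liminf_{M\to\infty}\nu(M)\le\bar\nu$.

The corresponding assumption of [1] gives $\bar\nu=0$. Lemma B.2 shows that any finite $\bar\nu$ makes the precision difference a Hilbert–Schmidt operator.

**Assumption 3.3.** We have $|E_\Delta|\le s$ and $\|C^\Delta_{jl}\|_{\rm HS}\ge\tau$ on every edge. Moreover, $C^\Delta_{jj}=0$ for all $j$.

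The last condition is implicit in [1], whose proof bounds every block outside $E_\Delta$, including the diagonal blocks, by $\nu(M)$. Proposition 4.1 shows that it cannot be dropped when $\bar\nu>0$.

Let $\mathcal P(\tau)$ be the set of pairs of laws satisfying Assumptions 3.1–3.3. The next assumption is optional.

**Assumption 3.4.** With $K^0={\rm diag}(\Sigma^X_{11},\dots,\Sigma^X_{pp})$, both $\Sigma^X$ and $\Sigma^Y$ lie between $\kappa^{-1}K^0$ and $\kappa K^0$.

**Theorem 3.1.** There is a constant $c>0$, depending only on $L$, with the following property. For all $n\ge1$, $p\ge4$, $s\ge1$, $\bar\nu\ge0$ and $\tau\le c\min\{1,\psi_n(\log p)\}$,

$$
\inf_{\hat E}\ \sup_{\mathcal P(\tau)}\ P(\hat E\ne E_\Delta)\ge\frac38 .
$$

The bound persists under Assumption 3.4 with $\kappa=5$, even if every curve in both populations has the same known covariance, with eigenvalues proportional to $\lambda_k$.

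For the upper bound, define the effective dimension $d(\mu)=\sum_k\min\{1,\lambda_k/\mu\}\le L/\mu$.

**Theorem 3.2.** There are constants $c_1,c_2,\gamma$, depending only on $L$ and in case (b) on $\kappa$, such that the following holds. Let $p\ge4$ and $\bar\nu\le L$. Suppose that either

- **(a)** $u\ge c_1s\log p$ and $\mu=u/(s^2n)$; or
- **(b)** Assumption 3.4 holds, the block variant is used, $u\ge c_1\log p$ and $\mu=u/(sn)$.

Let $D$ be the smallest power of two exceeding $4n^2\psi_n(u)^4$. If

$$
n\ge c_1\{u+s\log p+s\,d(\mu)\}\qquad\text{and}\qquad\tau\ge c_2\psi_n(u),\tag{3.1}
$$

then $P(\hat E_\Delta=E_\Delta)\ge1-e^{-u}$.

Let $\tau^*$ be the infimum of the values $\tau$ for which some estimator has error probability at most $1/4$ throughout $\mathcal P(\tau)$.

**Corollary 3.3.** Let $p\ge4$ and $\bar\nu\le L$.

1. For fixed $s$, if $n/\log p$ exceeds a constant depending on $L$ and $s$, then $\tau^*\asymp\psi_n(\log p)$, with constants depending only on $L$ and $s$.
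2. Under Assumption 3.4 with $\kappa\ge5$, the same holds with constants free of $s$, provided $n$ exceeds a large constant times $s\log p+s\,d(\log p/(sn))$.

For the first claim, take $u$ to be a large multiple of $s\log p+s^3$ and use $d(\mu)\le L/\mu$. For the second, take $u\asymp\log p$. Both use $\psi_n(xu)\le\sqrt x\,\psi_n(u)$ for $x\ge1$.

When $\bar\nu=0$, the threshold is $\sqrt{\log p/n}$, however slowly $\nu(M)$ tends to zero. When $\bar\nu>0$ and $p$ are fixed, (1.1) gives $\psi_n\to0$ and $\sqrt n\,\psi_n\to\infty$ for every admissible spectrum. Finally, letting $\bar\nu\to\infty$ in Theorem 3.1 shows that eigenvalue decay alone does not permit uniformly consistent recovery.

## 4 Examples

### 4.1 Polynomial and exponential decay

In this subsection the constants may also depend on the decay parameters. Let $\lambda_k=\lambda_1k^{-\beta}$ with $\beta>1$. Since $\lambda_k\lambda_m\asymp\lambda_{km}$ and $k(m+u)\le2kmu$, the maximum in (1.1) is attained at $m=1$ up to constants. Balancing the two terms gives

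$$
\tau^*\asymp\sqrt{\frac{\log p}n}+\bar\nu^{\frac1{2\beta+1}}\left(\frac{\sqrt{\log p}}n\right)^{\frac\beta{2\beta+1}}.
$$

Here $d(\mu)\asymp\mu^{-1/\beta}$. Under Assumption 3.4, the formula therefore holds whenever $s\log p/n$ and $s^{\beta+1}/(n^{\beta-1}\log p)$ are small enough. The laws used in the lower bound also satisfy the eigengap and eigenfunction conditions of [1].

For $\lambda_k\asymp e^{-k}$, taking $k=m$ of order $\log(1+n\bar\nu^2)$ gives

$$
\tau^*\asymp\sqrt{\frac{\log p+\log(1+n\bar\nu^2)}n}.
$$

### 4.2 Example in which eigenvalue decay does not control the bias

Give every curve the eigenvalues $\lambda_k$ and the same eigenfunctions. Let all scores be independent, except for two pairs at nodes 1 and 2. Their first scores have correlation $1/4$ in $X$ and $-1/4$ in $Y$. Their $N$th scores, for some $N\ge2$, have correlations $\rho$ and $-\rho$. The only edge is $\{1,2\}$, and

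$$
\tau^2=\frac{\lambda_1^2}4+4\rho^2\lambda_N^2,\qquad 
\|\Delta^M_{12}\|_F^2=\Big(\frac8{15\lambda_1}\Big)^2+\mathbf 1_{\{M\ge N\}}\frac{4\rho^2}{\lambda_N^2(1-\rho^2)^2}.
$$

By continuity, some $\rho\in(0,1)$ makes these equal for $M\ge N$. Then $\nu(M)=0$ for $M\ge N$, whereas $\nu(M)\ge\tau-4/15>\tau/2$ for every $M<N$.

Since $N$ is arbitrary, the theorem of [1] gives no sample size that suffices for all these models. Theorem 3.2 recovers them all from order $\log p$ observations.

### 4.3 Changed conditional variances

**Proposition 4.1.** Let $p\ge3$, $s\ge2$ and $0<\bar\nu\le1$, and remove the condition $C^\Delta_{jj}=0$ from Assumption 3.3. There is $c>0$, depending only on $L$, such that for $\tau\le c\bar\nu$ and every $n$, each estimator has worst-case error probability at least $1/2$.

## 5 Discussion

Eigenvalue decay does not control how fast the truncation bias converges. It determines the cost of the bias that remains in the limit, and (1.1) gives this cost up to constants for every spectrum.

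Three questions remain open. Our estimator examines $p^{O(s)}$ sets, so it runs in polynomial time only for fixed $s$. Without Assumption 3.4, the upper and lower bounds do not match in their dependence on $s$. Finally, we have treated fully observed curves, and discrete or noisy observation may change the threshold.

## A Proof of theoretical properties

### A.1 Proof of Theorem 3.1

**Construction.** Fix $k\ge m\ge1$ and $0<\rho\le1/4$. Put $\theta=(1-\rho^2)^{-1/2}/\lambda_1$, which lies in $[1/L,1]$. Every curve has the form $\sum_i\sqrt{\theta\lambda_i}\,\xi_{ji}\phi_i$, where $(\phi_i)$ is the cosine basis. Under the null, all $\xi_{ji}$ are independent standard normal variables in both populations, so $E_\Delta=\emptyset$.

Let $I_1=\{1\}$ and $I_k=\{2,\dots,k\}$ for $k\ge2$. Choose nodes $a<b$. Choose $f$ supported on $I_k$ with entries $\pm|I_k|^{-1/2}$, and $g$ supported on $I_m$ with entries $\pm|I_m|^{-1/2}$. The *base law* differs from the null only in that $\xi_a$ and $\xi_b$ have cross-covariance $\rho fg^T$ in $X$ and $-\rho fg^T$ in $Y$.

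Next choose two further nodes $a',b'$ and a frequency $N>k$. If $k\ge2$, replace $\xi_{a'N}$ in both populations by

$$
\zeta_a=\tfrac12\{\xi_{a1}+\langle f,\xi_a\rangle\}+\xi_{a'N}/\sqrt2 .
$$

If $m\ge2$, replace $\xi_{b'N}$ by the analogous $\zeta_b$. These modified laws are our alternatives.

**The alternatives belong to the class.** Within each node the $\xi$'s remain independent and standard. The base covariance has spectrum in $[3/4,5/4]$. The replacement is a linear map with squared singular values in $[1-2^{-1/2},1+2^{-1/2}]$. Hence Assumptions 3.1 and 3.4 hold, with $\kappa=5$.

The conditional law of the $\zeta$'s is the same in both populations, so it cancels from the precision difference. The diagonal blocks of the base precision are even in $\rho$. Thus, for $M\ge N$, only the blocks $(a,b)$ and $(b,a)$ of $\Delta^M$ are nonzero, and

$$
\|\Delta^M_{ab}\|_F\le\frac{2\rho}{(1-\rho^2)\theta\sqrt{\lambda_k\lambda_m}}\le\frac{3L\rho}{\sqrt{\lambda_k\lambda_m}} .
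$$

Scores beyond frequency $N$ are independent and have the same law in both populations. Block inversion therefore gives

$$
C^Y_A-C^X_A=C^X_A\Delta^M_{AA}C^Y_A\qquad\text{for every }A\subseteq V.
$$

It follows that $C^\Delta_{jl}=0$ unless $\{j,l\}=\{a,b\}$. For $e=\{a,b\}$, both $\|C^X_e\|$ and $\|C^Y_e\|$ are at most $(1+\rho)\theta\lambda_1\le\sqrt2$. Hence $\|C^\Delta_{ab}\|_{\rm HS}\le2\|\Delta^M_{ab}\|_F$, and

$$
\nu(M)\le3L\rho/\sqrt{\lambda_k\lambda_m}\qquad(M\ge N).\tag{A.1}
$$

If $k=m=1$, then $\|C^\Delta_{ab}\|_{\rm HS}=2\rho\theta\lambda_1$ and $\|\Delta^M_{ab}\|_F=2\rho/\{(1-\rho^2)\theta\lambda_1\}$. These are equal by the choice of $\theta$, so in this case $\nu(M)=0$.

Now consider the conditional covariance of $\xi_{a1}$ and $\xi_{b1}$ given all other nodes, in population $X$. Up to sign, it equals

$$
\rho\quad(k=m=1),\qquad \rho/4\quad(k>m=1),\qquad \rho/(16-\rho^2)\quad(m\ge2).
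$$

The last value follows from ${\rm Cov}(\zeta_a,\zeta_b)=\rho/4$, ${\rm Cov}(\xi_{a1},(\zeta_a,\zeta_b))=(1/2,0)$ and ${\rm Cov}(\xi_{b1},(\zeta_a,\zeta_b))=(0,1/2)$. In each case the sign is reversed in $Y$. Since $\theta\lambda_1\ge1$,

$$
E_\Delta=\{\{a,b\}\},\qquad\|C^\Delta_{ab}\|_{\rm HS}\ge\rho/8.\tag{A.2}
$$

**The alternatives are hard to detect.** By Lemma B.1, averaging the law of the data over a long range of $N$ brings it arbitrarily close in total variation to the base law. It remains to compare the null with the uniform mixture of base laws over $(a,b,f,g)$.

By Mehler's formula, the likelihood ratio of one observation is

$$
\sum_{i\ge0}(\pm\rho)^i\,{\rm He}_i(\langle f,\xi_a\rangle)\,{\rm He}_i(\langle g,\xi_b\rangle),
$$

where the ${\rm He}_i$ are the orthonormal Hermite polynomials. Two such ratios have null inner product $1$ if their node pairs differ. If the pairs agree, the inner product is $(1-\rho^2xy)^{-1}$, where $x=\langle f,f'\rangle$ and $y=\langle g,g'\rangle$. The chi-square divergence of the mixture therefore satisfies

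$$
\chi^2\le\binom p2^{-1}\mathbb E(1-\rho^2xy)^{-2n}.\tag{A.3}
$$

Here $x$ and $y$ are independent averages of $|I_k|\ge k/2$ and $|I_m|\ge m/2$ random signs.

First take $k=m=1$ and $\rho^2\le\log p/(32n)$. The expectation in (A.3) is at most $e^{4n\rho^2}\le p^{1/8}$.

Next take general $k,m$, put $t=8n\rho^2$, and suppose that $t^2\le k(m+\log p)/16$. Write $\rho^2xy=\tanh z$, so that $|z|\le2\rho^2|xy|$. Since $xy$ is symmetric,

$$
\mathbb E(1-\rho^2xy)^{-2n}=\mathbb E\{\cosh^{2n}(z)\cosh(2nz)\}\le\mathbb E\cosh(4nz)\le\mathbb E\cosh(txy)\le\mathbb E\,e^{t^2y^2/k}.
$$

If $m\le\log p$, the right side is at most $p^{1/8}$, because $|y|\le1$. If $m>\log p$, then $y$ is sub-Gaussian with variance proxy $2/m$, and the right side is at most $\{1-4t^2/(km)\}^{-1/2}\le\sqrt2$.

In all cases $\chi^2\le1/4$, since $p\ge4$. The total variation distance is then at most $1/4$, so every estimator has worst-case error probability at least $3/8$.

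Finally, we choose the parameters. Taking $k=m=1$ and $\rho$ a small multiple of $\min\{1,\sqrt{\log p/n}\}$ gives the first term of $\psi_n(\log p)$. For the second term, take $(k,m)$ attaining the maximum in (1.1), and let $\rho$ be a small multiple of the minimum of $1$ and that term. Then $t^2\le k(m+\log p)/16$, and (A.1) gives Assumption 3.2. The theorem follows from (A.2). ∎

### A.2 Proof of Theorem 3.2

Let $\Delta$ be the operator of Lemma B.2. Call $U$ *complete* if $A_\Delta\subseteq U$ and $|U|\le4s$. There are at most $(p+1)^{4s}\le p^{5s}$ complete sets.

**Step 1: good events.** The conclusions of Lemma B.3 fail with probability at most $e^{-2u}$. Condition on a first fold for which they hold. For complete $U$, the number $q$ of retained scores is at most $16s\,d(\mu)\le n_0/16$.

Put $G^X=P_U^*\Sigma^X_{UU}P_U$. Then

$$
S^{X,t}=(G^X)^{1/2}(\Xi^T\Xi/n_0)(G^X)^{1/2},
$$

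where $\Xi=\Xi^{X,t}$ is a standard Gaussian $n_0\times q$ matrix. Its singular values lie within $\sqrt q+x$ of $\sqrt{n_0}$ with probability at least $1-2e^{-x^2/2}$ [15, Corollary 5.35].

Take $x=\sqrt{n_0}/4$. Outside an event of probability $10p^{5s}e^{-n_0/32}\le e^{-2u}$, all five matrices $\Xi/\sqrt{n_0}$ that we use have singular values in $[1/2,3/2]$, for every complete $U$. Condition also on a second fold with this property, so that Lemma B.4 applies.

**Step 2: the noise is sub-Gaussian.** We use the term as defined before Lemma B.5. Let

$$
\omega(x)=\min\{\max(|x|,1/2),3/2\}^{-2},\qquad\Phi(\Xi)=\omega\big((\Xi^T\Xi/n_0)^{1/2}\big).
$$

On the good event, $\Phi(\Xi)=(\Xi^T\Xi/n_0)^{-1}$. We therefore analyze (2.1) with $(S^{X,t})^{-1}$ replaced by $(G^X)^{-1/2}\Phi(\Xi^{X,t})(G^X)^{-1/2}$, and likewise for $Y$. We do not condition on folds 3 and 4.

The function $\omega$ is even and 16-Lipschitz. For symmetric matrices $B,B'$ with eigenpairs $(b_i,x_i)$ and $(b'_j,x'_j)$,

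$$
\|\omega(B)-\omega(B')\|_F^2=\sum_{i,j}\{\omega(b_i)-\omega(b'_j)\}^2\langle x_i,x'_j\rangle^2\le16^2\|B-B'\|_F^2 .
$$

Apply this to the matrix $n_0^{-1/2}\begin{pmatrix}0&\Xi\\\Xi^T&0\end{pmatrix}$. It shows that $\Phi$ is $16\sqrt{2/n_0}$-Lipschitz in Frobenius norm. Gaussian concentration [16, Theorem 5.5] then makes $\Phi-\mathbb E\Phi$ sub-Gaussian with variance proxy $512/n_0$.

By rotation invariance, $\mathbb E\Phi=\alpha I$, where $\alpha\in[4/9,4]$ depends only on $(n_0,q)$. In the notation of Lemma B.4, the modified statistics are thus

$$
\alpha(H+F)+Z_e^t,\qquad t=3,4,
$$

where $Z_e^3$ and $Z_e^4$ are independent.

Let $\iota$ be the inclusion of the coordinates of $e$. Lemma B.4(i) gives $\|(G^X)^{-1/2}\iota W\|^2=\|W^T(Q^X)^{-1}W\|\lesssim1$, and likewise for $Y$. In case (a), each $Z_e^t$ is therefore sub-Gaussian with proxy $\sigma^2\lesssim1/n$.

In case (b), the whole collection $(Z_e^t)_{e\subseteq U}$ has this property. To see this, let $\hat B$ be the block diagonal part of $S^{X,2}$, so that $\hat B\asymp G^X\asymp G^Y$. Multiplying the centered inverse difference by $\hat B^{1/2}$ on both sides gives a sub-Gaussian matrix with proxy $\lesssim1/n$. The $Z^t_e$ are orthogonal transformations of disjoint blocks of this matrix.

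**Step 3: a pair that is not bad is classified correctly.** Let $U$ be complete, and suppose $e=\{j,l\}$ is not bad in the sense of Lemma B.5.

If $e\notin E_\Delta$, then $H=0$. Since $\|F\|\lesssim\sqrt{u/n}\le\delta_R$, we get $T_R\lesssim\delta_R^2$ for all $R$. Fix $\gamma$ larger than the implied constant, so that $e$ is not selected.

Suppose instead that $e\in E_\Delta$ is not selected. Then $\|H[R]\|\lesssim\delta_R$ for all $R\in\mathcal R$. Split the symmetric matrix $H$ into three parts.

- The entries in $R_0$ or its transpose contribute at most $3\|H[R_0]\|$ to the operator norm.
- The remaining rectangles of a given level $r$, together with their transposes, occupy disjoint row ranges and disjoint column ranges. Their joint operator norm is the largest of their individual norms.
- The uncovered entries form a matrix $H^{\rm out}$.

Therefore

$$
\|H\|\lesssim\frac{D^{1/4}}{\sqrt n}\sum_{r\ge0}(1+r)^{1/2}2^{-r/4}+\|H^{\rm out}\|_F\lesssim\psi_n(u)+\|H^{\rm out}\|_F .
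$$

An uncovered index $(k,m)$ with $k\ge m$ has either $k\ge D/u$, or $m\ge u$ and $km>D$. In both cases $k\ge u$ and $k(m+u)\ge D$. Put $k'=\lceil k/2\rceil$ and $m'=\lceil m/2\rceil$. Then

$$
k'(m'+u)\ge D/4>n^2\psi_n(u)^4,
$$

so (1.1) forces $\bar\nu\sqrt{\lambda_{k'}\lambda_{m'}}\le\psi_n(u)$. Also $\lambda_{k'}\lambda_{m'}\le L^2/k'\le2L^2/u$. Parts (ii) and (iii) of Lemma B.4 now give

$$
\|C^\Delta_{jl}\|_{\rm HS}\lesssim\psi_n(u)+u^{-1/2}\|C^\Delta_{jl}\|_{\rm HS}.
$$

For large $c_1$, the last term can be absorbed into the left side. For large $c_2$, the result contradicts $\|C^\Delta_{jl}\|_{\rm HS}\ge\tau\ge c_2\psi_n(u)$.

**Step 4: few pairs are bad.** We claim that, outside an event of probability $2e^{-5u}$, every complete $U$ contains

$$
\text{fewer than }\tfrac14\max\{1,|U\setminus A_\Delta|\}\text{ bad pairs.}\tag{A.4}
$$

In case (a), Lemma B.5 and a union bound show that there is no bad pair at all, except with probability $p^{5s+2}e^{-12u}\le e^{-5u}$.

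In case (b), a violation of (A.4) gives some $\ell\ge1$, a complete $U$ with $|U\setminus A_\Delta|\le4\ell$, and $\ell$ bad pairs in $U$. There are at most $p^{5\ell}$ choices of $U$ and $p^{2\ell}$ choices of the pairs. By Lemma B.5, the total probability is at most $\sum_{\ell\ge1}p^{7\ell}e^{-12u\ell}\le2e^{-5u}$.

**Step 5: the search returns $A_\Delta$.** Suppose the good events and (A.4) hold. Taking $U=A_\Delta$ gives $\hat E(A_\Delta)=E_\Delta$.

The set $A_\Delta$ is closed. Otherwise at least half the nodes of some nonempty $B$ would have neighbors in $\hat E(A_\Delta\cup B)$. This requires at least $|B|/4$ false edges, contrary to (A.4).

Now let $A\ne A_\Delta$ with $|A|\le|A_\Delta|$, and put $B=A_\Delta\setminus A$. Then $B$ is nonempty, $A\cup B$ is complete, and $|A\setminus A_\Delta|\le|B|$. By (A.4), fewer than $|B|/4$ true edges are missed in $\hat E(A\cup B)$. Hence fewer than $|B|/2$ nodes of $B$ are isolated, and $A$ is not closed.

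Thus $\hat A=A_\Delta$. The total failure probability is at most $2e^{-2u}+2e^{-5u}\le e^{-u}$. ∎

### A.3 Proof of Proposition 4.1

Use the scores $\sqrt{\lambda_i/5}\,\xi_{ji}$. Let $\xi_{11}$ have variance $v$, where $v=1$ in $X$ and $v=1+\epsilon$ in $Y$, with $0<\epsilon\le1$. Let $\xi_{31}$ equal $\xi_{11}$ plus independent standard normal noise. All other $\xi$'s are independent and standard normal. Then $E_\Delta=\{\{1,3\}\}$, and this edge has strength $\gtrsim\epsilon$.

For $N\ge2$, obtain an alternative by replacing $\xi_{3N}$ with $(\xi_{11}+\xi_{21})/2+\xi_{3N}/\sqrt2$. The edge $\{1,3\}$ keeps strength $\gtrsim\epsilon$. Given the nodes other than 1 and 2, the covariance of $\xi_{11}$ and $\xi_{21}$ is now $-v/(4v+3)$. Thus $\{1,2\}$ is also an edge of strength $\gtrsim\epsilon$, and there are no further edges.

In all these models, each node's $\xi$'s have covariance at most $5I$, and the joint covariance of the $\xi$'s is bounded below. So Assumption 3.1 holds. For large $M$, the matrix $\Delta^M$ has a single nonzero entry, of order $\epsilon$. Block inversion as in Section A.1 gives $\nu(M)\lesssim\epsilon$.

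Take $\epsilon$ to be a small multiple of $\bar\nu$. By Lemma B.1, mixtures of the alternatives approach the first model in total variation. Their graphs differ from its graph, which proves the claim. ∎

## B Lemmas in the proof of theoretical properties

**Lemma B.1.** Under a base law, let $Z_0,Z_1,Z_2,\dots$ be independent, with $Z_1,Z_2,\dots$ standard Gaussian vectors of a common finite dimension. Let $P_N$ be the law obtained by replacing $Z_N$ with $b(Z_0)+Z_N/\sqrt2$, for a fixed measurable map $b$. Then $J^{-1}\sum_{N=1}^JP_N$ converges in total variation to the base law.

In Appendix A, $Z_N$ collects the scores at one high frequency of the auxiliary nodes, over all $2n$ observations.

*Proof.* The likelihood ratio of $P_N$ has the form $\Lambda(Z_0,Z_N)$. Given $Z_0$, these ratios are independent and identically distributed with mean one. Their average tends to one almost surely, and hence in $L^1$ by Scheffé's lemma. ∎

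**Lemma B.2.** Under Assumptions 3.1–3.3, there is a self-adjoint Hilbert–Schmidt operator $\Delta$ on $\mathbb H^p$ such that

1. $C^Y_A-C^X_A=C^X_A\Delta_{AA}C^Y_A$ for every $A\subseteq V$;
2. $\|\Delta_{jl}\|_{\rm HS}\le\|C^\Delta_{jl}\|_{\rm HS}+\bar\nu\le2L+\bar\nu$;
3. $\Delta_{jl}\ne0$ if and only if $\{j,l\}\in E_\Delta$.

*Proof.* Every $C^X_A$ is injective, including $C^X_V=\Sigma^X$. Indeed, if $\langle f,X_A\rangle$ is determined by $X_{V\setminus A}$, then each $\langle f_j,X_j\rangle$ is determined by the curves other than $j$, so $f_j=0$.

Regard $\Delta^M$ as an operator on $\mathbb H^p$. Along a subsequence attaining $\liminf\nu(M)$, it is bounded in Hilbert–Schmidt norm. A further subsequence converges weakly to some $\Delta$. Lower semicontinuity of the norm gives claim 2, since $\|C^X_{jl}\|_{\rm HS}\le L$.

Let $C^{X,M}_A$ be the covariance of the first $M$ scores in $A$ given the first $M$ scores outside $A$. It is the inverse of the $(A,A)$ block of $(\Sigma^{X,M})^{-1}$, so

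$$
C^{Y,M}_A-C^{X,M}_A=C^{X,M}_A\Delta^M_{AA}C^{Y,M}_A .
$$

By martingale convergence in mean square, $C^{X,M}_A\to C^X_A$ in operator norm. Passing to the weak limit proves claim 1.

Taking $A=\{j\}$ and using injectivity gives $\Delta_{jj}=0$. Let $e=\{j,l\}$. If $\Delta_{jl}=0$, then claim 1 gives $C^\Delta_{jl}=0$. Conversely, if $C^\Delta_{jl}=0$, then $C^Y_e-C^X_e$ is block diagonal, whereas $\Delta_{ee}$ has zero diagonal blocks. Hence

$$
0={\rm tr}\{\Delta_{ee}(C^Y_e-C^X_e)\}=\|(C^X_e)^{1/2}\Delta_{ee}(C^Y_e)^{1/2}\|_{\rm HS}^2,
$$

and $\Delta_{ee}=0$ by injectivity. ∎

**Lemma B.3.** Under the conditions of Theorem 3.2, the following holds with probability at least $1-e^{-2u}$. Each node retains at most $4d(\mu)$ eigenfunctions, and $K_j=\Sigma^X_{jj}+\Sigma^Y_{jj}$ satisfies $\|\Pi_j^\perp K_j\Pi_j^\perp\|\le5\mu$.

*Proof.* We use the following consequence of the bound of Koltchinskii and Lounici [14]. For a Gaussian covariance $S$ with $\|S\|\le1$ and $x\ge1$, the sample covariance of $n_0\ge{\rm tr}\,S+x$ observations satisfies $\|\hat S-S\|\lesssim\sqrt{({\rm tr}\,S+x)/n_0}$ with probability at least $1-e^{-x}$.

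The $k$th eigenvalue $\lambda_k(K_j)$ is at most $2\lambda_{\lceil k/2\rceil}$, so $\sum_k\min\{1,\lambda_k(K_j)/\mu\}\le4d(\mu)$. Apply the bound to $(K_j+\mu)^{-1/2}(X_j+Y_j)$ with $x=3u$, and take a union over $j$. By (3.1),

$$
\tfrac12(K_j+\mu)\preceq\hat K_j+\mu\preceq\tfrac32(K_j+\mu).
$$

The right inequality shows that a retained index $k$ has $\lambda_k(K_j)\ge\mu$, which bounds their number. The left inequality gives $\Pi_j^\perp K_j\Pi_j^\perp\preceq2\Pi_j^\perp\hat K_j\Pi_j^\perp+\mu\preceq5\mu$. ∎

For the next lemma, let $U$ be complete and $e=\{j,l\}\subseteq U$. Put

$$
Q^X=\big([(G^X)^{-1}]_{ee}\big)^{-1},\qquad H=W^TP_e^*\Delta_{ee}P_eW .
$$

Define $F$ so that $H+F$ is the value of (2.1), or of its block variant, when $G^X,G^Y$ replace $S^{X,t},S^{Y,t}$.

**Lemma B.4.** Under the conditions of Theorem 3.2, suppose the conclusions of Lemma B.3 hold and $\frac14G^X\preceq S^{X,2}\preceq\frac94G^X$. Then:

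- **(i)** $\hat Q\asymp Q^X\asymp Q^Y$ and $\|F\|\lesssim\sqrt{u/n}$.
- **(ii)** $\|C^\Delta_{jl}\|_{\rm HS}\lesssim\|H\|+\sqrt{u/n}$.
- **(iii)** For any index set $\mathcal I$,
$$
\Big(\sum_{(k,m)\in\mathcal I}H_{km}^2\Big)^{1/2}\lesssim(\|C^\Delta_{jl}\|_{\rm HS}+\bar\nu)\sup_{(k,m)\in\mathcal I}\sqrt{\lambda_{\lceil k/2\rceil}\lambda_{\lceil m/2\rceil}}.
$$

*Proof.* (i) The operator $\Delta$ is supported on $U$, so Lemma B.2 gives $\Sigma^Y_{UU}-\Sigma^X_{UU}=\Sigma^X_{UU}\Delta_{UU}\Sigma^Y_{UU}$. We drop the subscript $U$ and put

$$
\mathcal E=(G^X)^{-1}-(G^Y)^{-1}-P^*\Delta P,\qquad J^X=\Sigma^XP(G^X)^{-1/2}.
$$

Then $\Pi J^X=P(G^X)^{1/2}$ and $J^X(J^X)^*\preceq\Sigma^X$. Direct multiplication gives

$$
(G^X)^{1/2}\mathcal E(G^Y)^{1/2}=(J^X)^*(\Pi^\perp\Delta+\Pi\Delta\Pi^\perp)J^Y.\tag{B.1}
$$

The block row of $J^X$ at a node $a$ satisfies $\|J^X_a\|^2\le L$ and $\|\Pi_a^\perp J^X_a\|^2\le5\mu$. Summing over the at most $2s$ nonzero blocks of $\Delta$ bounds the norm of (B.1) by a multiple of $s\sqrt\mu$. Under Assumption 3.4 we have $\|J^X\|\lesssim1$, $\|\Pi^\perp J^X\|\lesssim\sqrt\mu$ and $\|\Delta\|\lesssim\sqrt s$, which improves the bound to $\sqrt{s\mu}$. In both cases of the theorem, the bound is of order $\sqrt{u/n}$.

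Since $(G^X)^{-1/2}\iota(Q^X)^{1/2}$ is an isometry,

$$
\|(Q^X)^{1/2}\mathcal E_{ee}(Q^Y)^{1/2}\|\lesssim\sqrt{u/n}.\tag{B.2}
$$

Also $(Q^X)^{-1}-(Q^Y)^{-1}=P_e^*\Delta_{ee}P_e+\mathcal E_{ee}$, and $\|Q^X\|,\|Q^Y\|\le2L$. With $B=(Q^X)^{-1/2}(Q^Y)^{1/2}$, it follows that

$$
\|B-(B^T)^{-1}\|=\big\|(Q^X)^{1/2}\{(Q^X)^{-1}-(Q^Y)^{-1}\}(Q^Y)^{1/2}\big\|\lesssim1 .
$$

Every singular value $x$ of $B$ therefore has $|x-1/x|\lesssim1$, so $Q^X\asymp Q^Y$.

In case (a), $\hat Q\asymp Q^X$ because inversion and taking principal blocks preserve two-sided bounds. In case (b), it holds because $G^X$ is comparable to its block diagonal part.

In case (a), $F=W^T\mathcal E_{ee}W$, and (B.2) bounds its norm. In case (b), deleting the diagonal blocks leaves $P_e^*\Delta_{ee}P_e$ unchanged and does not increase $\|\hat Q^{1/2}\mathcal E_{ee}\hat Q^{1/2}\|$. The same bound follows.

(ii) Lemma B.2 and ${\rm tr}\,C^X_e,\,{\rm tr}\,C^Y_e\le2L$ give

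$$
\|C^\Delta_{jl}\|_{\rm HS}\le2L\,\|(C^X_e)^{1/2}\Delta_{ee}(C^Y_e)^{1/2}\|.
$$

We have $\|\Pi_e^\perp(C^X_e)^{1/2}\|^2\le10\mu$, and likewise for $Y$. Replacing $\Delta_{ee}$ by $\Pi_e\Delta_{ee}\Pi_e$ therefore changes the right side by at most a multiple of $\sqrt\mu\le\sqrt{u/n}$.

The matrix $Q^X$ conditions on fewer variables than $C^X_e$ does, so $P_e^*C^X_eP_e\preceq Q^X\lesssim WW^T$. The same holds for $Y$. After the replacement, the norm is thus at most a multiple of $\|H\|$.

(iii) We have $\hat Q\lesssim P_e^*\Sigma^X_{ee}P_e$ and $\Sigma^X_{ee}\preceq2\,{\rm diag}(\Sigma^X_{jj},\Sigma^X_{ll})$. Hence $\hat q_k\lesssim\lambda_{\lceil k/2\rceil}$. Now use

$$
H_{km}=\sqrt{\hat q_k\hat q_m}\,(O^TP_e^*\Delta_{ee}P_eO)_{km}
$$

together with claim 2 of Lemma B.2. ∎

Call a random array $Z$ *sub-Gaussian with proxy* $\sigma^2$ if $\mathbb Ee^{\langle B,Z\rangle}\le e^{\sigma^2\|B\|_F^2/2}$ for every fixed $B$. Linear contractions preserve this property.

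**Lemma B.5.** Let $(Z^3_e)_e$ and $(Z^4_e)_e$ be independent collections of matrices, each collection sub-Gaussian with proxy $\sigma^2$. For fixed matrices $\bar H_e$, compute $T_R$ from $\bar H_e+Z^3_e$ and $\bar H_e+Z^4_e$. Call $e$ *bad* if, for some $R\in\mathcal R$,

$$
\big|T_R-\|\bar H_e[R]\|^2\big|>\tfrac12\|\bar H_e[R]\|^2+c_3\,n\sigma^2\delta_R^2,
$$

where $c_3$ is a large absolute constant. Then any $\ell$ given distinct indices are all bad with probability at most $e^{-12u\ell}$.

*Proof.* For each of the $\ell$ indices $e_i$, fix a rectangle $R_i$ with parameters $(h_i,w_i,r_i)$, a unit vector $y_i$ and a sign $\epsilon_i$. Put

$$
b_i=\bar H_{e_i}[R_i]y_i,\qquad \zeta_i^t=Z^t_{e_i}[R_i]y_i,\qquad 
S_i=\langle b_i,\zeta_i^3+\zeta_i^4\rangle+\langle\zeta_i^3,\zeta_i^4\rangle .
$$

Each stacked vector $(\zeta_i^t)_i$ is sub-Gaussian with proxy $\sigma^2$. Let $|\theta_i|\le1/(4\sigma^2)$, and let the $g_i\in\mathbb R^{h_i}$ be independent standard Gaussian vectors. Applying the sub-Gaussian bound twice,

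$$
\mathbb Ee^{2\sum\theta_i\langle\zeta^3_i,\zeta^4_i\rangle}
\le\mathbb Ee^{2\sigma^2\sum\theta_i^2|\zeta_i^4|^2}
=\mathbb Ee^{2\sigma\sum\theta_i\langle g_i,\zeta^4_i\rangle}
\le\prod_i(1-4\sigma^4\theta_i^2)^{-h_i/2}
\le e^{4\sigma^4\sum\theta_i^2h_i}.
$$

Combining this with the linear terms by the Cauchy–Schwarz inequality gives

$$
\mathbb Ee^{\sum\theta_iS_i}\le e^{2\sum\theta_i^2v_i},\qquad v_i=\sigma^2|b_i|^2+\sigma^4h_i .
$$

Set $z_i=17w_i+r_i$ and $\theta_i=\frac{\epsilon_i}4\sqrt{z_i/(v_i+\sigma^4z_i)}$. Markov's inequality yields

$$
P\Big(\epsilon_iS_i>5\sqrt{z_i(v_i+\sigma^4z_i)}\ \text{ for all }i\Big)\le e^{-\sum z_i}.\tag{B.3}
$$

For each rectangle, take a $1/4$-net of the unit sphere with at most $9^w$ points. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on the net [15, Lemmas 5.2 and 5.4].

If, for an index $e$, no choice of rectangle, net point and sign satisfies the inequality in (B.3), then for every $R$,

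$$
\big|T_R-\|\bar H_e[R]\|^2\big|\le10\sqrt{z\,(\sigma^2\|\bar H_e[R]\|^2+\sigma^4h+\sigma^4z)}\le\tfrac12\|\bar H_e[R]\|^2+60\sigma^2(z+\sqrt{hz}).
$$

Since $w\le h$, we have $z+\sqrt{hz}\le22(1+r)\sqrt{hw}=22n\delta_R^2$. So $e$ is not bad when $c_3=1320$.

At most two rectangles share a given $(w,r)$. The sum of $e^{-z}$ over all choices for one index is therefore at most

$$
4\sum_{w\ge u}\sum_{r\ge0}9^we^{-17w-r}\le e^{-12u}.
$$

Summing (B.3) over the choices for all $\ell$ indices completes the proof. ∎
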